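# Search Ability of Crossover: A Perspective on Population Size in Genetic Algorithms and its Pedigree Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract*— A genetic algorithm (GA) without mutation can generate any string in the minimum schema containing its initial population. In this paper, the cost of doing so is determined for one-point crossover with one child per mating, fixed population size $N$, and growing string length $l$. Suppose that the initial population consists of $k\ge2$ random strings and $N-k$ duplicates, and that the target is a random point of the minimum schema. It is proved that, for $k<N$, the best possible rule for choosing parents needs $l^{1+1/(N-k)}$ generations, up to logarithmic factors. For $k=N$, every such rule fails with overwhelming probability. If survivors may also be chosen, the exponent is $1+1/(N-k+1)$. Moreover, for every fitness function, the probability that the canonical GA ever generates a string requiring $m$ junctions is at most $m^{-m/2+o(m)}$. The constant $1/2$ is best possible for $N\ge3$.

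*Index Terms*— Genetic algorithms, junctions, one-point crossover, population size, schema, search ability.

## I. INTRODUCTION

Crossover rearranges the alleles of a population but creates none. Leung, Gao, and Xu [1, Theorem 3.1] proved that, without mutation, the strings which the canonical genetic algorithm (CGA) generates with positive probability are exactly those of the minimum schema containing the initial population. They accordingly measured search ability by the size $2^\lambda$ of this schema, where $\lambda$ is the degree of population diversity. They also showed that $\lambda$ falls to zero; see [2] for the absorption result.

Their theorem does not say how likely a given string is to appear, or how soon. One may suspect that the only obstacle is careless selection. We therefore ask: *if selection were perfect, and even knew the target, how long would a population of size $N$ need to reach a given point of its minimum schema?* The difficulty is that cut points are random. Since each mating has only one child [1, Remark 2.1], storing that child may erase material which is still needed.

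Related questions have been studied in several settings. Fisher [3] introduced junctions, the points at which the ancestral origin of a chromosome changes, and analyzed them under inbreeding. Manzoni, Vanneschi, and Mauri [4] define a distance from the number of generations that one-point crossover needs when its cuts may be chosen. Servin *et al.* [5] optimize pedigrees for combining marked genes. The closest work we know is [6], which bounds the number of offspring needed to assemble a target by random meiotic recombination, and trades this number against the number of generations. The resource restricted here is the number of strings kept at one time. We know of no earlier result giving the exponent of the search time as a function of that number.

In this paper, we obtain this exponent for every fixed $N$. In particular, $N$ stored strings can accumulate about $t^{1-1/N}$ junctions in $t$ generations, and no more. The impossibility proof extends the counting bound for monotone subsequences of a random sequence [7] to many scales. The matching construction borrows from data structures [8] the idea of a hierarchy of buffers.

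Section II defines the algorithms. Section III states the results, and Section IV illustrates them. Section V concludes. The proofs are collected in the Appendix.

## II. SELECTION SCHEMES WITHOUT MUTATION

Individuals are strings in $\{0,1\}^l$, $l\ge2$. A population occupies $N\ge2$ *slots*. The initial population is $\vec X_0$. Its *minimum schema* $\mathbf L(\vec X_0)$ consists of the strings that agree at each gene with some member of $\vec X_0$. The mutation probability is zero throughout.

Let $A|_qB$ be the string that agrees with $A$ at genes $i<q$ and with $B$ at genes $i\ge q$. As in [1], crossing $A$ with $B$ gives the single child $A|_qB$, where $q$ is uniform on $\{1,\dots,l\}$. We place gene $i$ at the position $i/l$ and write $q=\lceil lU\rceil$, where the *cut* $U$ is uniform on $(0,1)$.

*Definition 2.1:* In generation $n$, a *scheme* specifies for each of $N$ offspring either a slot to copy or an ordered pair of slots to cross. It may use the target, the entire past, and private randomness. Independent cuts $U_{n,1},\dots,U_{n,N}$ are then drawn, one for each offspring.

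a) In a *generational scheme*, the offspring form the next population.

b) In a *plus scheme*, the next population consists of any $N$ of the parents and offspring, with repetitions allowed. They are chosen after the offspring have been seen.

We write $T(Y)$ for the first generation in which $Y$ occurs in the population or among the offspring.

*Remark 2.1:* Every generational scheme is a plus scheme. The CGA is the generational scheme that draws all parents independently, in proportion to a fitness $f>0$, and crosses each pair with probability $p_c$, otherwise copying the first parent. Scaling, sharing, restricted mating, and adaptation of $p_c$ also give generational schemes. Elitism gives a plus scheme.

Below, $C$ denotes an absolute constant whose value may change from one occurrence to the next.

## III. SEARCH ABILITY AND ITS PEDIGREE ANALYSIS

We first measure how thoroughly a string mixes the initial individuals.

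*Definition 3.1:* Let $Y\in\mathbf L(\vec X_0)$ and $2\le k\le N$. An interval of genes is *$k$-mixed* if, for any $k-1$ members of $\vec X_0$, it contains a gene at which $Y$ differs from all of them. Let $m_k(Y)$ be the largest number of $k$-mixed intervals any two of which share at most an endpoint.

Matching $Y$ greedily from left to right shows that $m_2(Y)$ is the least number of junctions needed to write $Y$ as a mosaic of initial strings. The following tail bound underlies the analysis.

*Theorem 3.1:* Let $2\le k\le N$, $t\ge1$, and $H=\lceil\log_2(Nt)\rceil+3$. For every plus scheme, every $\vec X_0$, and all integers $m,s$ with $1\le s\le m(1-1/H)$,

$$
P\{T(Y)\le t\text{ for some }Y\text{ with }m_k(Y)\ge m\}
\le\left[\frac{Nm}{s}\left(\frac{CH^4Nt}{s}\right)^{N-k+1}m^{-1+s/(2m)}\right]^s. \tag{1}
$$

To state its consequences, put

$$
d=\begin{cases}N-k+1&\text{for plus schemes,}\\ N-k&\text{for generational schemes.}\end{cases} \tag{2}
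$$

*Theorem 3.2:* Let $d\ge1$. In the generational case, assume that $\vec X_0$ contains a repeated string. For every scheme, with probability at least $1-1/t$, all strings $Y$ generated within $t$ generations satisfy

$$
m_k(Y)\le CN^2H^5\,t^{d/(d+1)}. \tag{3}
$$

The exponent in (3) is attained.

*Theorem 3.3:* Let $d\ge1$, and let $\vec X_0$ contain at most $k$ different strings. For every $Y\in\mathbf L(\vec X_0)$, there is a scheme of the corresponding kind, depending on $Y$, such that

$$
E[T(Y)]\le k^2(C\ln l)^d\,l^{1+1/d}. \tag{4}
$$

Together these theorems answer the question of Section I.

*Corollary 3.1:* Fix $2\le k\le N$. Let $\vec X_0$ consist of $k$ independent uniform strings and $N-k$ copies of them, and let $Y$ be uniform in $\mathbf L(\vec X_0)$. There is $c=c(N)>0$ such that, for large $l$, the pair $(\vec X_0,Y)$ has the following properties with probability at least $1-e^{-cl}$.

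1) If $d\ge1$, every scheme has $T(Y)\ge c\,l^{1+1/d}/\ln^{10}l$ with probability $1-o(1)$. Hence the optimal expected time is $l^{1+1/d}$, up to a power of $\ln l$.

2) If $k=N$, every generational scheme has $P\{T(Y)<\infty\}\le e^{-cl}$.

*Remark 3.1:* The exponent depends only on the number $N-k$ of duplicates. Duplicates contribute nothing to the degree of population diversity, but they supply the working space that crossover needs.

*Remark 3.2:* Theorem 3.2 is uniform in $N$. Taking $k=2$ shows that a target with $\Omega(l)$ junctions can be reached in expected time $l(\ln l)^{O(1)}$ only if $N=\Omega(\ln l/\ln\ln l)$.

We now return to the CGA and estimate the probability that was shown to be positive in [1].

*Theorem 3.4:* Fix $N$, and consider the CGA without mutation.

1) There is a constant $C_N$ such that, for every $f$, $p_c$, $l$, $\vec X_0$, and $m\ge3$,

$$
P\{T(Y)<\infty\text{ for some }Y\text{ with }m_2(Y)\ge m\}\le m^{-m/2}(\ln m)^{C_Nm}. \tag{5}
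$$

2) Fix also $p_c>0$ and a bound $\kappa$ on $\max f/\min f$. If $N\ge3$ and $\vec X_0$ contains just two different strings, then as $l\to\infty$, uniformly over $Y\in\mathbf L(\vec X_0)$,

$$
\ln P\{T(Y)<\infty\}=-\tfrac12\,m_2(Y)\ln l+O(l\ln\ln l). \tag{6}
$$

*Remark 3.3:* If the two strings in part 2) are complementary, the minimum schema is the whole space. Almost every $Y$ has $m_2(Y)\sim l/2$, so an entire run finds it with probability $l^{-l/4+o(l)}$. A single random guess succeeds with the much larger probability $2^{-l}$.

*Remark 3.4:* The one-child convention was adopted in [1] to make the offspring independent, but it also changes the search ability. Suppose that both children of a cut could replace their parents. An exchange at $q$ would alter only which copies of genes $q-1$ and $q$ are adjacent; compare Culberson [9]. Choose one copy of each allele of $Y$, cross random pairs, and accept an exchange only if it joins two consecutive chosen copies. By coupon collecting, $Y$ appears in expected time at most $N^2l(1+\ln l)$. Thus, for $k=N$, two children reduce the time of a plus scheme from about $l^2$ to about $l$.

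## IV. AN ILLUSTRATION

Consider a plus scheme with two different initial strings. With two slots, it can correct the genes from left to right, waiting about $l$ trials for each cut. This takes about $l^2$ generations.

With a third slot, it can divide the string into $\sqrt l$ blocks and work on all of them together. It waits for a cut next to the first uncorrected gene of *any* block, and stores the child in the spare slot. Two further crossovers graft the corrected piece into a working string. Their cuts need only fall in suitable parts of that block. Each of the three waits is typically about $\sqrt l$, so the total is about $l^{3/2}$. Each further slot permits one more level of blocks.

Table I lists the resulting exponents. Its entries follow from Corollary 3.1; no simulations are used.

**TABLE I.** Exponent of $l$ in the optimal search time

| | $N=2$ | $N=3$ | $N=4$ | $N=5$ |
|---|---|---|---|---|
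| Plus, $k=2$ | 2 | 3/2 | 4/3 | 5/4 |
| Generational, $k=2$ | fails | 2 | 3/2 | 4/3 |
| Plus, $k=N$ | 2 | 2 | 2 | 2 |
| Generational, $k=N$ | fails | fails | fails | fails |

## V. CONCLUSION

For fixed population size and zero mutation, we have found the exponent of the time that one-child, one-point crossover needs to reach a typical point of the minimum schema under the best possible selection. For the CGA, we have found the sharp leading term in the tail of the number of junctions. The lower bounds on time are informative when $N$ is small compared with $\ln l/\ln\ln l$.

Two questions remain:

1) Can the logarithmic factor in (3) be removed, and what is the optimal time when $N$ is of order $\ln l$?
2) What replaces $m_2(Y)/2$ in (6) when there are more than two different initial strings?

## APPENDIX

### 1) Proof of Theorem 3.1

Put $M=Nt$ and $D=N-k+1$. All $M$ variables $U_{n,i}$ with $n\le t$ are called cuts, whether used or not. Almost surely they are distinct and irrational. We may assume $m\ge H$, since otherwise the right side of (1) exceeds one. We may also assume $m\le M<2^H$, since each $k$-mixed interval must contain a cut in its interior. Let $\eta\le1$ be the power of two with $H/m\le\eta<2H/m$.

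We shall show that, on the event in (1), a short code locates $s$ of the cuts to within $2\eta$, given the cuts revealed before them.

*a) The pedigree.* Let $Y$, with $m_k(Y)\ge m$, be generated in generation $t'\le t$. By changing the survivors of that generation if necessary, we may assume that a slot $z$ holds $Y$.

For $1\le n\le t'$, let $\varphi_n^x(c)$ be the slot of generation $n-1$ from which slot $c$ of generation $n$ inherits position $x$. For $n>t'$, put $\varphi_n^x\equiv z$. For $n\le0$, let $\varphi_n^x$ be the idempotent map sending each slot to the first slot with the same initial string. These maps have the following property.

**(P)** As $x$ increases, $\varphi_n^x$ changes only at cuts of generation $n$. At such a cut it changes only on the slots holding that child, from one common value to another.

For an interval $W=[n_1,n_2]$ of generations, let $\operatorname{rk}(W,x)$ be the size of the image of $\varphi_{n_1}^x\circ\dots\circ\varphi_{n_2}^x$. The empty interval has rank $N$. Enlarging $W$ cannot increase the rank. The *lineage* of $x$ is the sequence of slots obtained by tracing position $x$ backward from $z$.

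Take $m$ intervals as in Definition 3.1, regarded as subintervals of $(0,1]$. Discard those longer than $\eta$. There remain $m'\ge m(1-1/H)$ of them.

In each remaining interval, mark $k$ genes inherited from $k$ different initial strings. Their lineages are distinct in all generations $n\le0$. In the first generation in which two of them coincide, they are joined by a cut lying strictly between the two genes. Call this cut a *point* $p$. Write $n_p$, $x_p$, and $E_p$ for its generation, position, and interval. Different intervals give different points.

For $\tau\ge0$, put $W_p(\tau)=[n_p-\tau,n_p+\tau]$. Let $\delta_p(\tau)$ be the distance from $x_p$ to the nearest other cut with generation in $W_p(\tau)$, and let

$$
\rho_p(\tau)=\max\{\operatorname{rk}([n_p-\tau,n_p-1],x_p),\ \operatorname{rk}([n_p+1,n_p+\tau],x_p)\}.
$$

Both quantities are nonincreasing in $\tau$.

**Claim 1.** If $\delta_p(\tau)>2\eta$ and $\rho_p(\tau)\le r$, then there is a side of $x_p$ on which $\operatorname{rk}(W_p(\tau),y)\le r-1$ whenever $0<|y-x_p|<\delta_p(\tau)$.

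*Proof.* At $x_p$, let $\pi$ be the composite map over the $\tau$ preceding generations, and let $F$ be the image of the composite over the $\tau$ following ones. No other cut of $W_p(\tau)$ lies in $E_p$, so $\pi$ and $F$ are the same throughout $E_p$.

The two lineages joined at $p$ show that $F$ contains a slot holding the child of $p$. They also show that the parent slots $a,a'$ satisfy $\pi(a)\ne\pi(a')$. Let $G$ be the image under $\pi\circ\varphi_{n_p}$ of the slots of $F$ that do not hold this child. Then $|G|\le r-1$.

By (P), the images of the full composite on the two sides of $x_p$ are $G\cup\{\pi(a)\}$ and $G\cup\{\pi(a')\}$. If both had at least $r$ elements, the image of $\pi$ would have at least $r+1$. This contradicts $\rho_p(\tau)\le r$. ∎

*b) Levels.* Let $\mathcal T=\{0,1,2,4,\dots,t^*\}$, where $t^*$ is the least power of two with $t^*\ge t$. We assign to each point $p$ a sequence of levels $r=N,N-1,\dots$, starting with $\tau_N=0$. At level $r$, the *partner* of $p$ is the nearest other cut in $W_p(\tau_r)$.

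- If $\delta_p(\tau_r)\le2\eta$, the level is *closed*. Put $w_r=\eta$ and stop.
- Otherwise the level is *open*. Let $w_r$ be the power of two with $2w_r<\delta_p(\tau_r)\le4w_r$. Let $\tau_{r-1}$ be the least $\tau\in\mathcal T$ with $\delta_p(\tau)\le2\eta$ or $\rho_p(\tau)\le r-1$. If there is no such $\tau$, or if $r=k$, put $\tau_{r-1}=\infty$ instead and stop.

There are at most $D$ levels. With $w_{N+1}=1$, we have $\tau_{r-1}\ge\tau_r$ and $\eta\le w_r\le w_{r+1}$.

At an open level, $\rho_p(\tau_r)\le r$, so Claim 1 supplies a *side*. We also assign a *direction*. If $4<\tau_{r-1}<\infty$, then $\rho_p(\tau_{r-1}/2)\ge r$. The direction is then "past" or "future," according to which rank attains this maximum. In all other cases it is "past."

Note that if $r>k$ and $\tau_{r-1}=\infty$, every past window of $p$ has rank at least $r$. Indeed, $\rho_p(t^*)\ge r$, the future rank at $t^*$ is one, and the maps with $n\le0$ are all the same idempotent.

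The *class* of $p$ at an open level $r$ consists of $w_r$, $\tau_{r-1}$, the side, and the direction. There are at most $4H^2$ classes for each $r$. The *strip* of $p$ is the half-open dyadic interval of length $w_r$ containing $x_p$. Divide the generations into consecutive *epochs* of length $\max(1,\tau_{r-1}/4)$, with a single epoch if $\tau_{r-1}=\infty$. Points with an open level $r$ and the same class, strip, and epoch at that level form a *group*.

**Claim 2.** The points of a group have different generations, and their positions are monotone in the generation.

*Proof.* For two points $p,p'$ of the group, $|x_p-x_{p'}|<w_r<\delta_p(\tau_r)$. Hence $n_{p'}$ lies outside the level-$r$ window $W=W_p(\tau_r)$ of $p$. In particular $n_p\neq n_{p'}$, and we may assume $\tau_{r-1}>4$.

Suppose that the direction is "past" and $n_p<n_{p'}$. It suffices to show that $x_{p'}$ is not on the designated side of $x_p$. Assume that it is.

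If $r>k$, Claim 1 gives $\operatorname{rk}(W,x_{p'})\le r-1$. The window $W$ lies within the $2(n_{p'}-n_p)\le\tau_{r-1}/2$ generations preceding $n_{p'}$. These generations have rank at least $r$ at $x_{p'}$, a contradiction.

If $r=k$, all of $E_{p'}$ lies on the designated side, within distance $w_r+\eta<\delta_p(\tau_r)$ of $x_p$. The composite over $W$ is therefore constant on $E_{p'}$ and has rank at most $k-1$. Thus two marked lineages of $p'$ coincide before generation $n_{p'}$, again a contradiction.

If the direction is "future," then $r>k$, and the first argument applies with $n_p>n_{p'}$. ∎

*c) The order of exposure.* Choose uniformly a set $\mathcal S$ of $s$ points. Order it lexicographically by the indices $(n,i)$, or in the reverse order, according to a fair coin. For $p\in\mathcal S$, call a cut *known* if it is outside $\mathcal S$ or precedes $p$.

For a given point and level, the probability that the point is in $\mathcal S$ and its partner is unknown is at most $(s/m')^2/2$. For each point, $\sum_r\ln(w_{r+1}/w_r)\le\ln(1/\eta)$. By averaging, we can fix $\mathcal S$ and its order so that

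$$
\prod_{p\in\mathcal S}\ \prod_{r:\text{ partner unknown}}\frac{w_{r+1}}{w_r}\le\eta^{-\theta s/2},
\qquad\theta=\frac{s}{m(1-1/H)}\le1. \tag{7}
$$

*d) The code.* The code lists the indices of $\mathcal S$ and the order. For each $p\in\mathcal S$ and each of its levels, it gives a *label*. This records $\tau_r$, $w_r$, whether the level is closed, whether the partner is known, the side, the direction, and an offset described below. Each label has at most $CH^2$ values.

Further integers allow $x_p$ to be located from the known cuts. Start with the reference position $y_N=0$, and proceed as follows at level $r$.

1. If the partner is known, specify it by its signed rank, counted from $y_r$, among the known cuts of $W_p(\tau_r)$. Call its position the *anchor*. If the partner is unknown, specify an integer $j$ with $|j|\le w_{r+1}/w_r$ such that the anchor $y_r+jw_r$ is within $w_r$ of $x_p$.
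2. If the level is closed, $x_p$ is within $2\eta$ of the anchor, and we stop.
3. Otherwise the anchor is within $4w_r$ of $x_p$, so an offset in $\{-4,\dots,4\}$ identifies the strip. This determines the group. Let $y_{r-1}$ be the position of the last member of $\mathcal S$ that precedes $p$ and belongs to this group. If there is none, let it be the left end of the strip. In both cases $|x_p-y_{r-1}|\le w_r$, as the next level requires.
4. If the level is open and last, specify a *final integer* $j$ with $|j|\le|x_p-y_{r-1}|/\eta$ and $|x_p-y_{r-1}-j\eta|\le\eta$.

Now fix a code. Reveal the cuts outside $\mathcal S$, and then those of $\mathcal S$ in order. Each cut of $\mathcal S$ must fall in an interval of length $4\eta$ determined by the code and the earlier values. Hence a fixed code is correct with probability at most $(4\eta)^s$.

*e) Counting the codes.* For $\Sigma\ge s$, at most $(4e\Sigma/s)^s$ vectors in $\mathbb Z^s$ have $\ell^1$-norm at most $\Sigma$. Also, by Claim 2, the open segments between $y_{r-1}$ and $x_p$, taken over the members of $\mathcal S$ in one group, cover each position at most twice. We count the parts of the code in turn.

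- The set and its order have at most $2(eM/s)^s$ values. The labels have at most $(CH^2)^{Ds}$ values.
- The partner ranks at level $N$ have at most $N^s$ values.
- At a level $r<N$, the absolute partner rank is at most one plus the number of cuts of $W_p(\tau_r)$ strictly between $y_r$ and $x_p$. Fix a cut and a class at level $r+1$; the class determines $\tau_r$. The cut can be counted by points from only one strip and at most ten epochs, hence at most 20 times. The absolute ranks therefore sum to at most $s+80H^2M$. They have at most $(CH^2M/s)^s$ values at each of these $D-1$ levels.
- Given the labels, the integers for unknown partners have at most $3^{Ds}\eta^{-\theta s/2}$ values, by (7).
- At most $2HD$ classes have $\tau_{r-1}=\infty$, and the segments of each have total length at most two. The final integers thus have $\ell^1$-norm at most $4HD/\eta\le4Dm$. They have at most $(CDm/s)^s$ values.

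Finally, $\theta/2\le s/(2m)+1/H$ and $m^{1/H}\le2$, so

$$
\eta^{1-\theta/2}\le4H\,m^{-1+s/(2m)}.
$$

Multiplying the number of codes by $(4\eta)^s$ gives (1). ∎

### 2) Proof of Theorem 3.2

Let $m$ be the right side of (3), rounded up, and take $s=\lceil m/H\rceil$. Then $m^{s/(2m)}\le2$.

*a) Plus schemes.* The bracket in (1) is at most

$$
\frac{CN^2H^4}{m}\left(\frac{CH^5Nt}{m}\right)^d. \tag{8}
$$

This is at most $1/2$ if the constant in (3) is large enough. The failure probability is then at most $2^{-s}\le1/(2t)$.

*b) Generational schemes.* Call a generation *active* if some offspring is assigned two different parent slots. Other generations only copy strings. Merge them into the next active generation, and number only the active ones. This preserves (P) and the independence of the cuts. If fewer than $t$ active generations occur, supply further unused cuts.

Fix a position $x$ and condition on the past and the choice of parents. Take an offspring with two different parent slots, and condition also on the other cuts of its generation. At most one of its two possible sources at $x$ makes the ancestry map a permutation. Hence the map is a permutation with conditional probability at most

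$$
1-\min(x,1-x). \tag{9}
$$

Consider two properties of the run, required for all $\tau\in\mathcal T\setminus\{0\}$.

i) Let $x$ be any cut. If the ancestry maps at $x$ are permutations in the $\tau$ generations just before it, or in the $\tau$ generations just after it, then $\min(x,1-x)\le4H/\tau$.

ii) For each $n\le t$, at most $240NH$ cuts of generations in $[n-2\tau,n+2\tau]$ lie within $4H/\tau$ of $\{0,1\}$.

A cut is independent of the earlier generations and is determined before the later ones. So (9) shows that i) fails with probability at most $2MHe^{-4H}$. Each count in ii) is binomial with mean at most $40NH$. By Chernoff's bound, ii) fails with probability at most $tH2^{-240NH}$. The sum is less than $1/(2t)$.

Assume i) and ii). Since $\vec X_0$ has a repeated string, the maps $\varphi_n^x$ with $n\le0$ are not permutations. Neither are those with $n>t'$.

Suppose that a point $p$ has a level $N-1$ with $\tau_{N-1}=2\tau\ge2$. Then $\rho_p(\tau)=N$, so by i) the point lies within $4H/\tau$ of an end of $[0,1]$. By ii), a known partner at this level is among the first $240NH+1$ known cuts of its window, counted from that end. If instead $\tau_{N-1}\le1$, the window contains at most $3N$ cuts.

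Thus the known partners at level $N-1$ can be specified in $(CNH)^s$ ways, in place of $(CH^2M/s)^s$. With the rest of the code unchanged, the bracket is at most (8) with $d=N-k$. The conclusion follows as in a). ∎

### 3) Proof of Theorem 3.3

A generational scheme can imitate a plus scheme that has $N-1$ slots and makes one trial crossover at a time. It puts the trial child in the remaining slot and spends at most two generations per trial. It therefore suffices to construct such a plus scheme, with $k$ *working* slots holding the initial strings and $d-1$ *spare* slots.

Let $b$ be the least multiple of five with $\Lambda:=b^d\ge5l$. Then $b\le5(5l)^{1/d}$. Pad all strings, including $Y$, with zeros on both sides to length $\Lambda$; the position of the padding is chosen in c). A uniform cut of the padded string is simulated by a real crossover with probability $l/\Lambda$. Otherwise the scheme draws a cut in the padding itself and copies the appropriate parent.

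For $0\le i<d$, divide the genes into $b^i$ equal consecutive *$i$-blocks*. Denote the five equal consecutive parts of a block $I$ by $I^1,\dots,I^5$. The $0$-block is *admissible*. An $(i+1)$-block is admissible if it lies in $I^3$ for an admissible $i$-block $I$.

*a) Grafting.* We construct procedures $\mathcal G_i$, $0\le i<d$, with the following input:

- slots $A,B,Z$, not necessarily different, and $i$ other slots that may be overwritten;
- a family of admissible $i$-blocks;
- for each block $I$ in the family, sets $Q_I,Q_I^-,Q_I^+\subset I$ with $|Q_I|\ge h$, $|Q_I^\pm|\ge g$, and $\max Q_I^-<\min Q_I^+$.

For $i\ge1$ and each $I$, the procedure overwrites the genes $[u,v)$ of $Z$ by those of $A|_qB$, for some $q\in Q_I$, $u\in Q_I^-$, and $v\in Q_I^+$. Here $A$ and $B$ denote the initial contents of these slots. Apart from the $i$ extra slots, nothing else changes. The procedure $\mathcal G_0$ overwrites all of $Z$: it crosses $A$ with $B$ until the cut is in $Q_I$, and stores that child.

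With $K=18(1+\ln b)$, we claim that the expected number of trials is at most

$$
K^i\left(\Lambda/h+b\Lambda/g+b^{i+1}\right). \tag{10}
$$

This is clear for $i=0$. For $i\ge1$, reserve one extra slot $R$, and leave the others to $\mathcal G_{i-1}$. A call of $\mathcal G_{i-1}$ is *wide* if $(Q_J^-,Q_J^+)=(J^1,J^5)$ for each of its blocks $J$. It is *narrow* if these sets are $(J^2,J^4)$.

For $j=b,b-1,\dots,1$, take the $(i-1)$-blocks $J$ that contain exactly $j$ untreated blocks of the family. Make three calls on them.

1. Make a wide call writing $A|_qB$ into $R$, where $Q_J$ is the union of the $j$ sets $Q_I$. In each $J$, the resulting $q$ selects one untreated block $I$.
2. Make a wide call writing $Z|_uR$ into $R$, with $Q_J=Q_I^-$.
3. Make a narrow call writing $R|_vZ$ into $Z$, with $Q_J=Q_I^+$.

The interval overwritten in call 3 contains $I$. It is contained in the intervals overwritten in calls 1 and 2. Thus the net effect on $Z$ is to replace the genes $[u,v)\subset I$ by those of $A|_qB$, and $I$ is now treated. Untreated blocks are unchanged, even if $Z$ is $A$ or $B$.

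For wide and narrow calls, the last two terms in the parentheses of (10) add up to $6b^i$. The total expected cost is therefore at most

$$
K^{i-1}\sum_{j=1}^b\left(\frac{\Lambda}{jh}+\frac{2\Lambda}{g}+18b^i\right).
$$

This proves (10).

*b) Correcting genes.* Call a gene *finished* if all working strings agree with $Y$ there. For $g=1,\dots,b/5$, we finish the $g$th gene of every admissible $(d-1)$-block.

For each ordered pair $(A,Z)$ of working slots, take the blocks in which $A$ is correct at this gene and $Z$ is not. Apply $\mathcal G_{d-1}$ with $B=Z$. Let $Q_I$ consist of the $(g+1)$th position of $I$, let $Q_I^-$ consist of its first $g$ positions, and let $Q_I^+=I^5$.

Since the first $g-1$ genes of each block are finished, the only effect is to correct the $g$th gene of $Z$. No correct allele is ever lost from a working slot. As $Y\in\mathbf L(\vec X_0)$, the $g$th genes are finished once all pairs have been treated. By (10), the whole pass has expected cost at most

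$$
k^2K^{d-1}\sum_{g=1}^{b/5}(2\Lambda+b\Lambda/g)\le k^2K^db^{d+1}.
$$

*c) Shifting the padding.* Number the genes from zero. Let $\Gamma$ be the set of integers in $[0,\Lambda)$ whose base-$b$ digits are all less than $b/5$. One pass finishes the padded genes in $\omega+\Gamma$, where $\omega=\frac25\sum_{j=2}^db^j\le\Lambda/2$.

The $5^{d-1}$ sets $\sigma+\Gamma$, with $\sigma=\frac15\sum_{j=1}^{d-1}e_jb^j$ and $e_j\in\{0,\dots,4\}$, cover $[0,\Lambda/5)$. They therefore cover all real genes. For each $\sigma$, make one pass with $\omega-\sigma\ge0$ padding genes in front. This generates $Y$ at expected cost at most $5^{d-1}k^2K^db^{d+1}$, which gives (4). ∎

### 4) Proof of Corollary 3.1

The columns of $(\vec X_0,Y)$ are independent. At a given gene, a specified one of the $k$ random strings is the only one to agree with $Y$ with probability $2^{-k}$. Hence $k$ consecutive genes form a $k$-mixed interval with probability at least $2^{-k^2}$. By Chernoff's bound, with probability $1-e^{-\Omega(l)}$, the middle third of the string contains at least $c_1l$ disjoint $k$-mixed intervals, where $c_1=c_1(k)>0$.

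Part 1) now follows from Theorem 3.3 and from Theorem 3.2 with $t=\lfloor c\,l^{1+1/d}/\ln^{10}l\rfloor$ and $c$ small.

For part 2), put $j=\lceil c_1l/N\rceil-1$, and suppose that $Y$ is generated. Each of the intervals must contain a cut, so more than $j$ active generations occur. One interval contains no cut of the first $j$ of them. On that interval, the composite of the first $j$ ancestry maps is constant, and its image contains all $N$ slots. So all $j$ maps are permutations at some gene in the middle third. By (9), this has probability at most $l(2/3)^j$. ∎

### 5) Proof of Theorem 3.4

*a) Upper bound.* In each generation, all $2N$ parents are one specified fittest individual with probability at least $N^{-2N}$. No new string can appear afterward. With $t=\lceil N^{2N}m\ln m\rceil$, a new string therefore appears after generation $t$ with probability at most $m^{-m}$.

Apply (1) with this $t$, $k=2$, and $s=\lfloor m(1-1/H)\rfloor$. The bracket is at most $(\ln m)^{O(1)}m^{-1/2}$, with a constant depending only on $N$. Also,

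$$
m^{(m-s)/2}\le m^{(m/H+1)/2}\le2^m.
$$

This proves (5). Since $(l/m)^m\le e^l$ and $m_2(Y)<l$, it also gives the upper bound in (6). That bound is trivial when $m_2(Y)<3$.

*b) Lower bound.* Let $m=m_2(Y)$ and $h=\lfloor m/2\rfloor$. Name the initial strings $A,B$ so that $Y$ is obtained from $A$ by inserting $B$ on $h$ disjoint intervals $[u,v)$ and, if $m$ is odd, on a final segment. In every generation, any specified parents for three offspring are selected with probability at least $(\kappa N)^{-6}$. Selecting the same parent twice copies it.

Keep $B$ and a working string $Z$, initially $A$. Suppose that $j$ intervals remain to be inserted. In one generation, copy $Z$ and $B$ and create $R=Z|_uB$, where $u$ is the left end of any remaining interval. In the next generation, copy $B$ and create the new working string $R|_vZ$, where $v$ is the matching right end. These two generations succeed with probability at least $c_2^2j/l^2$, where $c_2=p_c(\kappa N)^{-6}$.

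The final segment, if present, is then inserted with probability at least $c_2/l$. Since $h!\ge l^he^{-l}$, we obtain

$$
P\{T(Y)<\infty\}\ge c_2^m\,h!\,l^{-m}\ge c_2^m\,e^{-l}\,l^{-\lceil m/2\rceil}.
$$

This proves (6). ∎
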